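\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Jo}{J^{\star}}
\newcommand{\Jf}{J_{\mathrm{fix}}}
\newcommand{\Jw}{J_{\mathrm{wc}}}
\newcommand{\Jl}{J_{\mathrm{win}(\ell)}}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{rema}{Remark}[section]
\newtheorem{problem}{Problem}[section]

\title{The Exact Price of Fixed Gains in Two Player LQR\\ With Varying Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much can be lost by using fixed gains in the two
player LQR problem of Matni, Lamperski and Doyle. Delays are assumed to be
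stationary, acknowledged, independent of the noise, and at most the propagation
delay $D$. For every such delay process we find the exact worst case, over all
plants, of the ratio between the best fixed gain cost and the optimal cost. The
ratio is one for independent delays, has a closed form for a two state Markov
link, and can be exponential in $D$. We then show that for $D\geq 3$, no bounded
number of gains, switched by the delay history, guarantees a better ratio than
designing for the constant delay $D$.
\end{abstract}

\section{Introduction}

Distributed LQR with constant communication delays is well understood when
messages travel at least as fast as physical effects. The information structure
is then partially nested \citep{HC72}. Under state feedback, the optimal
controller follows each disturbance as knowledge of it spreads, and applies one
constant gain for each age of the disturbance \citep{LD12,LL15}.

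Explicit solutions also exist for some problems with random links, such as the
local and remote controller problem of \citet{OAN16}, in which packets are
dropped independently. For a single controller, it is known that correlation in
the network should affect the gains. \citet{NB97} treat Markov delays,
\citet{CRJ11} compute gains from forecasts of packet delivery, and \citet{ZSD25}
treat finite state Markov channels.

\citet{MLD14} consider two plants with propagation delay $D$, whose controllers
communicate with random delays of at most $D$. Their controller keeps the
economy of the constant delay solution. The delays decide when a disturbance
passes from one player's care into the care of both, but the gains are constant
and are computed from a few long run frequencies. Their Theorem 3.1 states that
this controller is optimal whenever certain time averages of the delay
probabilities converge, and they ask which delay processes can be handled in
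this way.

In this paper we find the limits of that structure for stationary, acknowledged
delays. Our first result gives, for each delay process, the exact worst case
ratio $\rho$ between the best fixed gain cost and the optimal cost. Fixed gains
are optimal for all plants if and only if the chance that an outstanding sample
arrives at the next step depends on nothing but its age. Convergence of time
averages is therefore not sufficient. For example, take a two state Markov link
that is congested $1\%$ of the time, in bursts of mean length $100$. Then
$\rho>25$ for every $D\ge2$.

Our other results concern two natural repairs. Scheduling the gains on a window
of recent delays, of any given length, can still lose a factor exponential in
$D$. Switching among $M$ gains, with access to the entire delay history, improves
the worst case guarantee when $D=2$, and we find the exact exponent. When $D\ge3$
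it does not improve the guarantee at all.

Worst case ratios over plants were used by \citet{LD10} and \citet{FLJ11} to
measure the value of model information. Our extremal plants for $\rho$ contain a
discrete time version of the terminal constraint problem of \citet{AJK14}, who
give a sufficient condition for its optimal control to be deterministic. The
reduction to a single disturbance follows the idea of \citet{LL15} and
\citet{MLD14}. We know of no earlier sharp, plant independent bound on the loss
from ignoring delay correlations, and of no earlier lower bound on the number of
gains in this problem.

Section \ref{sec:problem} sets up the model. Section \ref{sec:main} defines the
controller classes and states the theorems, which are proved in Section
\ref{sec:derivation}. Section \ref{sec:conclusion} concludes, and the Appendix
proves the lemmas.

\section{Problem Formulation}\label{sec:problem}

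\subsection{Notation}

We write $x_{s:t}$ for $(x_s,\dots,x_t)$, $\|\cdot\|$ for the Euclidean or
Frobenius norm, and $\ind\{\cdot\}$ for an indicator. Identities between random
variables hold almost surely. When $i$ and $j$ denote players,
$\{i,j\}=\{1,2\}$.

\subsection{The two-player problem}

Fix $D\geq1$. The subsystems are at rest for $t\le0$ and obey
\begin{equation}
x^i_{t+1}=A_{ii}x^i_t+A_{ij}x^j_{t-D+1}+B_iu^i_t+w^i_t .
\label{eq:local}
\end{equation}
Here $w^i_{t-1}=(W^i)^{1/2}\xi^i_t$, where $W^i\succeq0$ and the $\xi^i_t$ are
independent standard Gaussian vectors. Let $x_t$ stack the last $D$ states of both
subsystems, and let $u_t=(u^1_t,u^2_t)$. Then
\[
x_{t+1}=Ax_t+Bu_t+G^1\xi^1_{t+1}+G^2\xi^2_{t+1}.
\]
A \emph{plant} consists of these data, in any dimensions, and weights
$Q\succeq0$, $R\succ0$, with $(A,B)$ stabilizable and $(Q^{1/2},A)$ detectable.
Let $X$ be the stabilizing solution of the Riccati equation, and put
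\[
\Psi=R+B^\top XB,\qquad K=-\Psi^{-1}B^\top XA,\qquad
J_c=\sum_i\operatorname{Trace}\big((G^i)^\top XG^i\big).
\]
Thus $J_c$ is the centralized optimal cost.

A \emph{delay process} is a stationary process
$d_t=(d^1_t,d^2_t)\in\{0,\dots,D\}^2$, $t\in\mathbb Z$, independent of the noise.
Let $\F_t=\sigma(d_s:s\le t)$. The effective delay from player $i$ to player $j$ is
\[
e^i_t=\min_{l\geq0}\,(d^i_{t-l}+l)=\min\{d^i_t,\;e^i_{t-1}+1\}.
\]
A policy is \emph{admissible} if each $u^j_t$ is a Borel function of
\[
x^j_{0:t},\qquad x^i_{0:t-e^i_t},\qquad d_{-D:t},
\]
and $\sup_t\Ex(\|x_t\|^2+\|u_t\|^2)<\infty$. As in \citet{MLD14}, acknowledgments
make the delays known to both players. If only effective delays are acknowledged,
one takes $e$ itself as the delay process, which leaves the effective delay
unchanged.

\begin{problem}
Minimize, over admissible policies,
\[
\limsup_{T\to\infty}\frac1T\,\Ex\sum_{t=0}^{T-1}
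\big(x_t^\top Qx_t+u_t^\top Ru_t\big).
\]
\end{problem}

We denote the infimum by $\Jo$. We write $\Jw$ for its value when
$d_t\equiv(D,D)$, which is the cost of worst case design. Suprema of cost ratios
are taken over plants with $\Jo>0$.

\section{Main Results}\label{sec:main}

\subsection{Private responses and controller classes}

The disturbance $\xi^i_t$ enters the state at time $t$. It is still private to
player $i$ at age $k$ when
\[
\chi^i_{t,k}:=\ind\{e^i_{t+k}>k\}
\]
equals one. This indicator is nonincreasing in $k$ and vanishes for $k\geq D$. Put
\[
\chi^i_k=\chi^i_{0,k},\qquad S^i_k=\Ex\chi^i_k=\Prob(e^i_0>k).
\]
For any admissible policy, define the \emph{response}
\[
v^i_{t,k}=\Ex\big[u^i_{t+k}(\xi^i_t)^\top\,\big|\,d\big],\qquad 0\le k<D,
\]
where we condition on the whole delay sequence. For a policy that is linear given
the delays, this is the closed loop impulse response.

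\begin{defin}
A policy has
\begin{enumerate}[(i)]
\item \emph{fixed gains} if each $v^i_{t,k}$ is deterministic on
$\{\chi^i_{t,k}=1\}$;
\item \emph{window $\ell$} if each $v^i_{t,k}$ agrees on that event with a
function of $d_{t-\ell:t+k}$;
\item \emph{$M$ gains} if each $v^i_{t,0}$ takes at most $M$ values on
$\{\chi^i_{t,0}=1\}$.
\end{enumerate}
The infimal costs over these classes are $\Jf$, $\Jl$ and $J_M$.
\end{defin}

None of the classes restricts what is done after a disturbance has been
delivered. Class (i) contains the architecture of \citet{MLD14} for any choice of
its constant gains $K^r$. Class (ii) contains that architecture with gains
scheduled on $d_{t-\ell:t}$. Class (iii) contains every admissible switched linear
controller with $M$ modes, of any order, whose mode is a function of the delay
history.

\subsection{Reduction to a single disturbance}

A \emph{plan} is a sequence $v=(v_0,\dots,v_{D-1})$ in which $v_k$ is square
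integrable and $\F_k$-measurable. The three classes of policies correspond to
deterministic plans, plans in which $v_k$ is a function of $d_{-\ell:k}$, and plans
in which $v_0$ takes at most $M$ values. Let $I^i$ be the matrix that embeds $u^i$
in $u$, and define
\begin{equation}
\begin{gathered}
Z_0=G^i,\qquad Z_{k+1}=AZ_k+BI^iv_k,\qquad
r^i_k(v)=\Psi^{1/2}(I^iv_k-KZ_k),\\
C^i(v)=\Ex\sum_{k=0}^{D-1}\chi^i_k\,\|r^i_k(v)\|^2 .
\end{gathered}
\label{eq:plan}
\end{equation}
Each $r^i_k$ is a deterministic affine function of $v_0,\dots,v_k$.

\begin{lemma}\label{lem:reduction}
We have $\Jo=J_c+\sum_i\inf_vC^i(v)$. The same formula gives $\Jf$, $\Jl$ and
$J_M$ when the infima are taken over the corresponding plans.
\end{lemma}
\begin{proof} See Appendix. \end{proof}

Suppose that $\Prob(e^i_0=D)\geq\pi$ for $i=1,2$. Since
$\chi^i_{D-1}\le\chi^i_k\le1$ and $\Ex\chi^i_{D-1}\ge\pi$, the lemma gives
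\begin{equation}
\pi\Jw\le\Jo\le J_M\le\Jf\le\Jw .
\label{eq:baseline}
\end{equation}
So a controller that ignores every early delivery is within a factor $1/\pi$ of
optimal. This is the guarantee that a delay aware design should improve.

\subsection{The price of fixed gains}

\begin{defin}
Fix a link $i$ and drop the superscript. Let $n$ be the largest index with
$S_n>0$. Let $\mathcal H$ be the set of real, square integrable,
$\F_n$-measurable $h$ with $h=h\chi_n$ and $\Ex h=1$. Write
$h_k=\Ex[h\,|\,\F_k]$. The \emph{radius} of the link is
\begin{equation}
\rho^i=\min_{h\in\mathcal H}\ \max_{0\le k\le n}\ S_k\,\Ex h_k^2 .
\label{eq:radius}
\end{equation}
If $S_0=0$, we set $\rho^i=1$.
\end{defin}

The minimum exists because the objective is convex, continuous and coercive on a
closed affine subset of $L^2$. Note that $h_k=h_k\chi_k$. The quantity
$S_k\Ex h_k^2-1$ is the chi-square divergence, on $\F_k$, of the signed measure
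$h\,d\Prob$ from $\Prob(\,\cdot\,|\,\chi_k=1)$. Hence \eqref{eq:radius} measures
how well one law can approximate the delay histories seen by outstanding samples of
all ages. It is a filtered analogue of the information radius of \citet{S69}.

\begin{thrm}\label{thm:radius}
For every delay process,
\[
\sup_{\mathrm{plants}}\ \frac{\Jf}{\Jo}=\rho:=\max\{\rho^1,\rho^2\}.
\]
Moreover, $\rho=1$ if and only if
\begin{equation}
\Prob(\chi^i_{k+1}=1\,|\,\F_k)=\chi^i_k\,S^i_{k+1}/S^i_k
\qquad\text{for all $i,k$ with }S^i_k>0 .
\label{eq:hazard}
\end{equation}
\end{thrm}
\begin{proof} See Section \ref{sec:radius}. \end{proof}

Condition \eqref{eq:hazard} holds when the $d_t$ are i.i.d., because
$\chi^i_{k+1}=\chi^i_k\ind\{d^i_{k+1}>k+1\}$. The next theorem evaluates the loss
for the simplest correlated links.

\begin{thrm}\label{thm:markov}
Let $D\geq2$ and $d^2_t\equiv D$. Consider a stationary Markov chain on $\{1,D\}$
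that is in state $D$ with probability $s\in(0,1)$, and that moves from $D$ to $D$
with probability $\beta\in(0,1)$. Put
\[
b=\sqrt{s\beta}+\sqrt{(1-s)(1-\beta)},
\]
so that $b<1$ unless $\beta=s$.
\begin{enumerate}[(i)]
\item If $d^1$ is this chain, then $\rho=b^{-2}$.
\item Let $\ell\ge0$ and $L=\ell+D$. If the subsequences $(d^1_{a+tL})_{t}$,
$0\le a<L$, are independent copies of this chain, then
\[
\sup_{\mathrm{plants}}\ \Jl/\Jo\ \geq\ b^{-(D-1)} .
\]
\end{enumerate}
\end{thrm}
\begin{proof} See Section \ref{sec:markov}. \end{proof}

\begin{rema}
In part (i), the conditional law of $e_{t+1}$ given the past is a function of the
last $D$ delays, so its time averages converge. This is the hypothesis of Theorem
3.1 of \citet{MLD14}, and so the optimality assertion of that theorem does not hold
at its stated generality. Its derivation replaces history dependent probabilities by
their averages inside a nonlinear Riccati recursion. The factor $\rho$ is the worst
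case loss that remains after the constant gains have been chosen as well as
possible.
\end{rema}

\subsection{The price of finitely many gains}

\begin{thrm}\label{thm:modes}
Let $0<\pi<1$, and consider delay processes with $\Prob(e^i_0=D)\geq\pi$ for
$i=1,2$.
\begin{enumerate}[(i)]
\item Let $D\geq3$, $g=\lfloor(D-1)/2\rfloor$, $N\geq2$ and $\varepsilon>0$. There
are an ergodic hidden Markov process of this kind and a plant, in which player 1
has $gN$ inputs, such that
\[
0<\Jo\le(\pi+\varepsilon)\Jw,\qquad
J_M\geq\Big(1-\varepsilon-\frac{M}{N^g}\Big)\Jw\quad\text{for all }M .
\]
Hence, for every $M$, the supremum of $J_M/\Jo$ over plants and processes is
exactly $1/\pi$.
\item Let $D=2$ and $\gamma=\pi^{-1/M}$. Then this supremum lies between
$\gamma/(1+\ln\gamma)$ and $\gamma$.
\end{enumerate}
\end{thrm}
\begin{proof} See Sections \ref{sec:three} and \ref{sec:two}. \end{proof}

\begin{rema}
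Take $N=2$ in part (i). Then player 1 has fewer than $D$ inputs, and the optimal
controller improves on worst case design by almost the full factor $1/\pi$. Yet
saving any fixed fraction of $\Jw$ larger than $\varepsilon$ requires
$\Omega(2^{D/2})$ gains. This construction uses delay events of very small
probability. Theorem \ref{thm:markov} does not, as it applies for instance with
$s=1/2$ and $\beta=2/3$.
\end{rema}

\section{Derivation of the Bounds}\label{sec:derivation}

\subsection{Test problems}

For the lower bounds we want to choose the maps $r_k$ in \eqref{eq:plan} freely. A
\emph{test problem} is a family of affine maps
\[
r_k(v)=\bar r_k+\sum_{l\le k}H_{kl}v_l,\qquad 0\le k<D,
\]
in which $r_k$ and $v_l$ are vectors, and some of the $v_l$ may be absent. Its cost
is $C(v)=\Ex\sum_k\chi^1_k\|r_k(v)\|^2$.

\begin{lemma}\label{lem:realize}
For every test problem there are plants $\mathcal P_\lambda$, $\lambda>0$, in which
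player 1 has $\sum_l\dim v_l$ inputs, with the following property. For every delay
process,
\[
\Jo(\mathcal P_\lambda)\geq\inf_vC(v),\qquad
\lim_{\lambda\to0}\Jo(\mathcal P_\lambda)=\inf_vC(v).
\]
The same holds for each restricted class of policies and the corresponding plans.
\end{lemma}
\begin{proof} See Appendix. \end{proof}

By symmetry, the lemma also applies to link 2.

\begin{rema}
The plants $\mathcal P_\lambda$ have singular noise covariances and are coupled
only through the cost. Neither feature is essential. The maps $r^i_k$ depend
continuously on the plant data. Since $\Psi\succ0$, each partial sum of the
$\|v_k\|^2$ is at most a constant times one plus the corresponding partial sum of
the $\|r^i_k\|^2$. A small perturbation of the data therefore changes $C^i(v)$ by
$o(1)(1+C^i(v))$, uniformly in $v$. By Lemma \ref{lem:reduction}, the same suprema
are obtained with $W^i\succ0$ and $A_{ij}\neq0$.
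\end{rema}

\subsection{Fixed gains}\label{sec:radius}

We prove Theorem \ref{thm:radius}. Fix a link with $S_0>0$; a link with $S_0=0$ has
$C^i=0$.

\emph{Upper bound.} Let $h$ attain \eqref{eq:radius}. Given any plan $v$, define
the deterministic plan $\bar v=\Ex[hv]$. For $k\le n$, the map $r_k$ is affine,
$\Ex h=1$, and $r_k(v)$ is $\F_k$-measurable. Therefore
\[
r_k(\bar v)=\Ex[h\,r_k(v)]=\Ex[h_k\,\chi_kr_k(v)] .
\]
The Cauchy--Schwarz inequality gives
\[
S_k\|r_k(\bar v)\|^2\le S_k\,\Ex h_k^2\cdot\Ex\big[\chi_k\|r_k(v)\|^2\big].
\]
Summing over $k\le n$, we obtain
\begin{equation}
C^i(\bar v)\le\rho^i\,C^i(v).
\label{eq:average}
\end{equation}
Also $1=(\Ex h_k\chi_k)^2\le S_k\Ex h_k^2$, so $\rho^i\geq1$. Lemma
\ref{lem:reduction} now yields $\Jf\le\rho\Jo$.

\emph{The case $\rho=1$.} We have $S_k\Ex h_k^2=1$ exactly when $h_k=\chi_k/S_k$.
Thus $\rho^i=1$ if and only if $(\chi_k/S_k)_{k\le n}$ is a martingale. This is
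\eqref{eq:hazard} for $k<n$, and for $k=n$ both sides of \eqref{eq:hazard} vanish.

\emph{Lower bound.} We may assume $n\geq1$, since otherwise $\rho^i=1$. For a
probability vector $c=(c_0,\dots,c_n)$, let
\[
\Gamma(c)=\inf_{h\in\mathcal H}\sum_{k=0}^nc_kS_k\,\Ex h_k^2 .
\]
The sum is convex and continuous in $h$, and is linear in $c$, which ranges over a
compact simplex. By the minimax theorem \citep{S58}, $\sup_c\Gamma(c)=\rho^i$.
Mixing $c$ with a fraction $\delta$ of the uniform vector leaves at least
$(1-\delta)\Gamma(c)$. So the supremum may be taken over strictly positive $c$.

Fix such a $c$ and write $\Gamma=\Gamma(c)$. Since $c_n>0$, a minimizer $h$ exists.
Its first order condition says that $\sum_kc_kS_kh_k$ is orthogonal to every mean
zero element of $L^2(\F_n)$ supported on $\{\chi_n=1\}$. The sum is therefore
constant on that event. Multiplying by $h$ and taking expectations identifies the
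constant:
\begin{equation}
\sum_{k=0}^nc_kS_kh_k=\Gamma\qquad\text{on }\{\chi_n=1\}.
\label{eq:foc}
\end{equation}

Consider the test problem with scalar decisions $v_0,\dots,v_{n-1}$ and
\begin{equation}
v_n:=\frac1{c_n}\Big(1-\sum_{k<n}c_kv_k\Big),\qquad
r_k(v)=\sqrt{c_k/S_k}\;v_k\quad(0\le k\le n),
\label{eq:scalar}
\end{equation}
with $r_k=0$ for $k>n$. Here a player must complete one unit of work by age $n$,
unless the sample is delivered first. Every deterministic plan costs
\[
\sum_kc_kv_k^2\geq\Big(\sum_kc_kv_k\Big)^2=1 .
\]
Now take $v_k=S_kh_k/\Gamma$ for $k<n$. By \eqref{eq:foc}, also
$v_n=S_nh_n/\Gamma$ on $\{\chi_n=1\}$. This plan costs
\[
\sum_kc_kS_k\,\Ex h_k^2/\Gamma^2=1/\Gamma .
\]
Its cost cannot be reduced to zero by another plan, since \eqref{eq:average}
applies to test problems too. Lemma \ref{lem:realize} therefore gives
$\sup\Jf/\Jo\geq\Gamma(c)$. Taking the supremum over $c$ and $i$ completes the
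proof. \qed

\subsection{Markov links}\label{sec:markov}

We prove Theorem \ref{thm:markov}. Link 2 has radius one, and we drop the
superscript for link 1. In both parts $n=D-1$, $\chi_0=1$, and
$\chi_k=\ind\{d_1=\dots=d_k=D\}$ for $1\le k\le n$.

Let $Y$ be $\F_0$-measurable with finitely many values, and let $\mu_k$ be its law
given $\chi_k=1$. For $h\in\mathcal H$, put
\[
\nu(y)=\Ex[h\ind\{Y=y\}]=\Ex[h_k\chi_k\ind\{Y=y\}].
\]
Then $\sum_y\nu(y)=1$. Cauchy--Schwarz on each event $\{\chi_k=1,\,Y=y\}$ gives
\begin{equation}
S_k\,\Ex h_k^2\geq\sum_y\frac{\nu(y)^2}{\mu_k(y)},
\label{eq:coarse}
\end{equation}
with equality if $h_k$ is constant on each of these events.

(i) Take $Y=d_0$. Then $\mu_0(D)=s$. Stationarity and the Markov property give
$\mu_k(D)=\beta$ for $k\geq1$. If $h$ is $\chi_n$ times a function of $d_0$, then
equality holds in \eqref{eq:coarse} for every $k$, and such $h$ realize every real
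value of $z=\nu(D)$. Hence
\[
\rho=1+\min_z\max\Big\{\frac{(z-s)^2}{s(1-s)},\frac{(z-\beta)^2}{\beta(1-\beta)}\Big\}
=1+\bigg(\frac{\beta-s}{\sqrt{s(1-s)}+\sqrt{\beta(1-\beta)}}\bigg)^2 .
\]
Write $s=\sin^2\theta$ and $\beta=\sin^2\theta'$, with both angles acute. The last
fraction is $\tan(\theta'-\theta)$, while $b=\cos(\theta'-\theta)$. Thus
$\rho=b^{-2}$.

(ii) The cost of a plan with window $\ell$ depends only on the law of
$d_{-\ell:D-1}$. These $L$ delays belong to different copies of the chain, so they
are i.i.d. Applying \eqref{eq:average} to the i.i.d.\ process shows that such a plan
is no better than a deterministic one. Hence $\Jl=\Jf$ for every plant, and it
remains to bound $\rho$.

Take $Y=(d_{1-L},\dots,d_{n-L})$. Its coordinates are independent under both
$\mu_0$ and $\mu_n$. Each equals $D$ with probability $s$ under $\mu_0$, and with
probability $\beta$ under $\mu_n$. So $\sum_y\sqrt{\mu_0(y)\mu_n(y)}=b^n$. Average
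\eqref{eq:coarse} over $k=0$ and $k=n$, and apply the arithmetic--geometric mean
and Cauchy--Schwarz inequalities:
\[
\max_kS_k\,\Ex h_k^2\geq\sum_y\frac{\nu(y)^2}{\sqrt{\mu_0(y)\mu_n(y)}}\geq b^{-n}.
\]
Theorem \ref{thm:radius} now gives the claim. \qed

\subsection{Finitely many gains when $D\geq3$}\label{sec:three}

Both lower bounds in Theorem \ref{thm:modes} use a link whose load changes slowly.
Take finitely many \emph{levels} $j$, with positive weights $m_j$ summing to one,
and laws $P_j$ on $\{1,\dots,D\}$. Level $0$ has the constant delay $D$. We require
the sequences
\[
T_k(j)=\prod_{l=1}^kP_j(d>l),\qquad 0\le k<D,
\]
to be distinct for distinct $j$. At each step a hidden level is redrawn from $m$
with probability $\eta\in(0,1)$, and is otherwise kept. Given the levels, the
$d^1_t$ are independent, each with the law of the current level. Let
$d^2_t\equiv D$. The stationary version of this process is an ergodic hidden Markov
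process.

\begin{lemma}\label{lem:levels}
Consider a test problem whose only decision is $v_0$, and put
\[
q_j(v)=\sum_kT_k(j)\|r_k(v)\|^2 .
\]
Let $V^\star$ be the infimum of $C$ over all plans, and $V_M$ the infimum over plans
with at most $M$ values. Then $\Prob(e^1_0=D)\geq(1-\eta)^Dm_0$, and
\[
V_M\geq(1-\eta)^D\inf_{|\mathcal V|\le M}\sum_jm_j\min_{v\in\mathcal V}q_j(v),
\qquad
\limsup_{\eta\to0}V^\star\le\sum_jm_j\min_vq_j(v).
\]
\end{lemma}
\begin{proof} See Appendix. \end{proof}

We now prove Theorem \ref{thm:modes}(i). The construction gives each nonzero level
a nearly free decision, while no decision is useful at two levels.

\emph{The link.} The nonzero levels are the vectors $j\in\{1,\dots,N\}^g$. Choose
$m_0$ slightly above $\pi$, and give the other levels equal weights, each less than
$N^{-g}$. For $1\le a\le g$, let $\sigma_{2a-1}(j)=-j_a$ and $\sigma_{2a}(j)=j_a$.
Let $\sigma_k(j)=0$ for all other $k$. Fix $0<\kappa<1/(N+1)$ and set
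\[
T_k(j)=\kappa^{4(2Nk^2+\sigma_k(j))},\qquad 0\le k<D .
\]
The sequence $2Nk^2+\sigma_k(j)$ starts at zero and has a positive first increment.
It is convex because $|\sigma_k|\le N$. So the ratios $T_k(j)/T_{k-1}(j)$ lie in
$(0,1)$ and are nonincreasing. They are therefore the tails $P_j(d>k)$ of a law on
$\{1,\dots,D\}$.

\emph{The test problem.} The decision is $v=(v_{a,l})\in\mathbb R^{g\times N}$.
With $z_a=\sum_lv_{a,l}$, let
\[
r_0(v)=\big(1-z_1,\ (z_2-z_1)/\kappa,\ \dots,\ (z_g-z_1)/\kappa\big).
\]
For $k\in\{2a-1,2a\}$, the number $T_k(j)$ depends only on $j_a$. Write $T_k[l]$ for
its value when $j_a=l$, and let
\[
r_k(v)=\big(\kappa\,T_k[l]^{-1/2}\,v_{a,l}\big)_{l=1}^N .
\]
Let $r_k=0$ for $k>2g$. For every nonzero level,
\begin{equation}
q_j(v)=\|r_0(v)\|^2+\kappa^2\sum_{a,l}
\big(\kappa^{4(l-j_a)}+\kappa^{4(j_a-l)}\big)v_{a,l}^2 .
\label{eq:q}
\end{equation}
The coefficient of $v_{a,l}^2$ in the sum, including the factor $\kappa^2$, is
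$2\kappa^2$ if $l=j_a$ and at least $\kappa^{-2}$ otherwise. The choice
$v_{a,l}=\ind\{l=j_a\}$ shows that $\min q_j\le2g\kappa^2$. At level $0$ we have
$q_0(0)=1$, and $q_0\geq q_j$ for all $j$.

\emph{No decision serves two levels.} Put $\alpha=(1-(N+1)\kappa)^2$. Suppose that
$q_j(v)<\alpha$ for a nonzero level $j$. By \eqref{eq:q},
\[
z_1>(N+1)\kappa,\qquad |z_a-z_1|<\kappa,\qquad |v_{a,l}|<\kappa\quad(l\neq j_a).
\]
Then $z_a>N\kappa$, and so $v_{a,j_a}>\kappa$, for every $a$. The entries of $v$
that exceed $\kappa$ thus determine $j$. Hence $q_j(v)<\alpha$ for at most one
nonzero level. There are at least two such levels, so $q_0\geq\alpha$ everywhere.

\emph{The costs.} A set of $M$ decisions achieves a cost below $\alpha$ on levels
of total weight at most $M/N^g$. Lemma \ref{lem:levels} gives
\[
V_M\geq(1-\eta)^D\alpha\,(1-M/N^g),\qquad
\limsup_{\eta\to0}V^\star\le m_0+2g\kappa^2 .
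\]
For the plants of Lemma \ref{lem:realize}, $J_M\geq V_M$ for all $M$. As
$\lambda\to0$, we have $\Jo\to V^\star$ and $\Jw\to\min q_0\in[\alpha,1]$. Choose
$m_0-\pi$ and $\kappa$ small. Then choose $\eta$ small, with
$(1-\eta)^Dm_0\ge\pi$, and finally choose $\lambda$ small. This gives the stated
inequalities, with $\Jo>0$ by \eqref{eq:baseline}. Letting $N\to\infty$ and
$\varepsilon\to0$ shows that the upper bound $1/\pi$ from \eqref{eq:baseline} is the
supremum. \qed

\subsection{Finitely many gains when $D=2$}\label{sec:two}

We prove Theorem \ref{thm:modes}(ii). The argument uses geometric rounding of the
kind familiar from online bidding \citep{CKNY08}.

\emph{Upper bound.} Fix a link and condition throughout on $\chi_0=1$. This divides
the cost of every plan by $S_0$. Let $p=\Prob(\chi_1=1\,|\,\F_0)$, and define
\[
f(z)=\min_{v_0,v_1}\big(\|r_0(v)\|^2+z\|r_1(v)\|^2\big),\qquad0\le z\le1 .
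\]
Every plan costs at least $\Ex f(p)$, because the best $v_1$ is a function of $v_0$
alone. The function $f$ is nonnegative, nondecreasing and concave. We can therefore
write
\[
f(z)=zf(1)+(1-z)\varphi(z),
\]
where $\varphi$ is nondecreasing, takes values in $[0,f(1)]$, and has
$\varphi(1)=f(1)$. Let $Y=f(1)$ if $\chi_1=1$, and $Y=\varphi(p)$ otherwise. Then
$\Ex Y=\Ex f(p)$ and $\Prob(Y=f(1))\geq\pi$.

Let $y$ be the nonincreasing rearrangement of $Y$ on $[0,1)$, so that $y=f(1)$ on
$[0,\pi)$. Let $\lceil\cdot\rceil$ denote rounding up to the nearest of the $M$
numbers
\[
f(1),\ y(\pi\gamma),\ \dots,\ y(\pi\gamma^{M-1}).
\]
If $\pi\gamma^a\le u<\pi\gamma^{a+1}$ with $1\le a<M$, then
$\lceil y(u)\rceil\le y(\pi\gamma^a)\le y(u/\gamma)$. If $u<\pi\gamma$, then
$\lceil y(u)\rceil\le f(1)=y(u/\gamma)$. Integration gives
$\Ex\lceil Y\rceil\le\gamma\,\Ex Y$.

The value of $\lceil\varphi(p)\rceil$ divides the histories into at most $M$ cells,
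each defined by an interval of values of $p$. On a cell, let $\bar p$ be the
conditional mean of $p$, and use the minimizer that defines $f(\bar p)$. Since
$\bar p$ lies in the cell's interval, the conditional cost is
\[
f(\bar p)\le\bar pf(1)+(1-\bar p)\lceil\varphi(\bar p)\rceil
=\Ex\big[\lceil Y\rceil\,\big|\,\text{cell}\big].
\]
This plan has at most $M$ values and costs at most $\gamma\,\Ex f(p)$. Lemma
\ref{lem:reduction} gives $J_M\le\gamma\Jo$.

\emph{Lower bound.} We take $m_0=\pi$ in the computation. To meet the constraint on
$\Prob(e^1_0=2)$, one runs it with a slightly larger $\pi$ and uses continuity of the
final bound.

Take levels $j=0,\dots,N$ with $P_j(d=2)=\kappa^{4j}$. Put $y_j=\pi^{j/N}$, and
define the weights by $m_0+\dots+m_j=\pi/y_j$. For $v\in\mathbb R^N$, choose $r_0$
and $r_1$ so that
\[
\|r_0(v)\|^2=y_N+\sum_{l=1}^N(y_{l-1}-y_l)(1-v_l)^2,\qquad
\|r_1(v)\|^2=\sum_{l=1}^N\kappa^{2-4l}v_l^2 .
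\]
The choice $v_l=\ind\{l\le j\}$ gives $\min q_j\le y_j+N\kappa^2$. Moreover,
\begin{equation}
\sum_jm_jy_j=\pi+\pi N(1-\pi^{1/N})\le\pi(1+M\ln\gamma).
\label{eq:opt2}
\end{equation}

Now assign a vector $v^j$ to each level, using at most $M$ distinct vectors. Since
$q_j(0)=1$, we may assume that $\sum_jm_jq_j(v^j)\le1$. Let $j^*$ be the least level
assigned the same vector as $j$. The bound $q_{j^*}(v^j)\le1/m_{j^*}$ forces
$|v^j_l|\le\kappa/\sqrt{m_{j^*}}$ for $l>j^*$. Hence
$q_j(v^j)\geq(1-o(1))y_{j^*}$ as $\kappa\to0$, uniformly over such assignments.

The levels $j^*$ number at most $M$ and include $0$. Start a block of consecutive
levels at each of them. Then $y_{j^*}$ is at least the value of $y$ at the start of
the block containing $j$. For $a\geq1$, let $U_a$ be the total weight of the first
$a$ blocks, with $U_a=1$ once the blocks are exhausted. Put $U_0=\pi$. The value of
$y$ at the start of block $a$ is at least $\pi^{1+1/N}/U_{a-1}$. Therefore
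\begin{equation}
\sum_jm_jy_{j^*}\geq\pi^{1+1/N}\Big(1+\sum_{a=1}^M\Big(\frac{U_a}{U_{a-1}}-1\Big)\Big)
\geq\pi^{1+1/N}\big(1+M(\gamma-1)\big).
\label{eq:low2}
\end{equation}
The last step is the arithmetic--geometric mean inequality, since the ratios have
product $\gamma^M$.

Apply Lemmas \ref{lem:levels} and \ref{lem:realize}. Let $\lambda\to0$, then
$\eta\to0$, then $\kappa\to0$, and then $N\to\infty$. By \eqref{eq:opt2} and
\eqref{eq:low2}, the supremum of $J_M/\Jo$ is at least
\[
\frac{1+M(\gamma-1)}{1+M\ln\gamma}\geq\frac{\gamma}{1+\ln\gamma}.
\]
This last inequality is equivalent to $(M-1)(\gamma-1-\ln\gamma)\geq0$. \qed

\section{Conclusion}\label{sec:conclusion}

For stationary, acknowledged delays bounded by the propagation delay, the worst case
loss of fixed gains is the radius \eqref{eq:radius}. It depends only on the delay
process, and it equals one exactly when the age of an outstanding sample determines
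its chance of arriving next. Under correlated delays the loss can be exponential in
$D$. For $D\geq3$, no bounded number of gains improves the uniform guarantee of worst
case design.

All of our lower bounds choose the plant to suit the link, and they do not say that
a typical plant suffers the same loss. It remains open how the ratios behave for
plants of bounded order or with well conditioned weights. The logarithmic gap in
Theorem \ref{thm:modes}(ii) is also open.

\appendix
\section{Proofs}

\noindent\textbf{Proof of Lemma \ref{lem:reduction}:}

\emph{Information.} Fix the delay sequence, a policy and a time $t$, and let
$\tau=t-e^1_t$. Player 2 observes $x^2_{1:t}$ and $x^1_{1:\tau}$. For each observed
$x^i_s$, the difference $x^i_s-w^i_{s-1}$ is a function of observed states with time
index less than $s$. For $i=1$ this holds because all earlier states are observed.
For $i=2$ it follows from \eqref{eq:local}, since $s-D\le\tau$ and
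$s-1-e^1_{s-1}\le\tau$.

By induction on $s$, the observed states and the disturbances
$(w^2_{0:t-1},w^1_{0:\tau-1})$ determine one another, through maps that involve only
the policy before time $t$. The same holds with the players exchanged. Thus player
$j$ can compute $w^i_{t-1}$ at time $t+k$ if $\chi^i_{t,k}=0$. If $\chi^i_{t,k}=1$,
then $u^j_{t+k}$ is independent of $\xi^i_t$ given the delays.

\emph{Lower bound.} The Riccati equation and completion of squares give
\begin{equation}
\Ex\sum_{t<T}(x_t^\top Qx_t+u_t^\top Ru_t)+\Ex\,x_T^\top Xx_T
=TJ_c+\sum_{t<T}\Ex\|\Psi^{1/2}(u_t-Kx_t)\|^2 .
\label{eq:squares}
\end{equation}
The terminal term is bounded for an admissible policy. Put
\[
U^i_{t,k}=\Ex[u_{t+k}(\xi^i_t)^\top|\,d],\qquad
Z^i_{t,k}=\Ex[x_{t+k}(\xi^i_t)^\top|\,d].
\]
These matrices are square integrable. They are $\F_{t+k}$-measurable because the
noise is independent of the delays. They satisfy
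\begin{equation}
Z^i_{t,0}=G^i,\qquad Z^i_{t,k+1}=AZ^i_{t,k}+BU^i_{t,k}.
\label{eq:response}
\end{equation}
On $\{\chi^i_{t,k}=1\}$, the first step gives $U^i_{t,l}=I^iv^i_{t,l}$ for all
$l\le k$. On that event, therefore,
$\Psi^{1/2}(U^i_{t,k}-KZ^i_{t,k})=r^i_k(v^i_{t,\cdot})$.

Given $d$, the coordinates of the $\xi^i_t$ are orthonormal. By Bessel's inequality,
the last sum in \eqref{eq:squares} is at least
\[
\sum_i\sum_{t=1}^{T-D}\Ex\sum_{k<D}\chi^i_{t,k}\,\|r^i_k(v^i_{t,\cdot})\|^2 .
\]
By stationarity, each expectation is the cost of a plan. That cost depends on $v_k$
only on $\{\chi^i_k=1\}$. So if the policy lies in a restricted class, the plan can be
taken in the corresponding class. Dividing by $T$ proves the lower bound.

\emph{Upper bound.} The functional $C^i$ is continuous in $L^2$. By martingale
convergence, every plan is an $L^2$ limit of plans that depend on finitely many
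delays. If $v_0$ has at most $M$ values, we preserve this by approximating its level
sets with events that depend on finitely many delays. It is thus enough to implement
plans that depend on finitely many delays. Such plans are bounded.

Let $\Pi$ be the orthogonal projector onto the range of $W^i$. Since
$r^i_k(v\Pi)=r^i_k(v)\Pi$, we may also assume that $v=v\Pi$. Then $v_k\xi^i_t$ can be
computed from $w^i_{t-1}$.

Let $v^i_{t,\cdot}$ be the plan for link $i$ shifted to time $t$. Delays before time
$-D$ are replaced by $D$, which affects only finitely many $t$. Use
\eqref{eq:response} with
\[
U^i_{t,k}=\begin{cases}I^iv^i_{t,k}&\text{if }\chi^i_{t,k}=1,\\
KZ^i_{t,k}&\text{otherwise,}\end{cases}
\qquad\text{and set}\qquad
u_t=\sum_i\sum_{s=1}^tU^i_{s,t-s}\,\xi^i_s .
\]
By the first step and induction on $t$, each player can compute its own input. From
age $D$ onward the responses evolve under the stable matrix $A+BK$, so second moments
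are bounded. The policy lies in the required class, and \eqref{eq:squares} shows that
its cost is $J_c+\sum_iC^i(v^i)$. \qed

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:realize}:}
Let $u^1=(u^{1,l})_{l<D}$ have blocks of the sizes of the $v_l$, and let
$u^2=(u^{2,k})_{k<D}$ have blocks of the sizes of the $r_k$. Subsystem 1 is driven by
a scalar standard noise $\xi_t$. It is a shift register, with
$x^1_t=(\xi_{t-D:t},\,u^1_{t-D:t-1})$. Subsystem 2 is $x^2_{t+1}=u^2_t$. The matrix $A$
is nilpotent, so stabilizability and detectability hold. The vectors
\[
y^k_t=\bar r_k\,\xi_{t-k}+\sum_{l\le k}H_{kl}\,u^{1,l}_{t-k+l}+u^{2,k}_t,
\qquad0\le k<D,
\]
are fixed linear functions of $x_{t+1}$. Choose $Q$ so that
$x_{t+1}^\top Qx_{t+1}=\sum_k\|y^k_t\|^2$, and let $R=\lambda I$.

For any admissible policy, put $v_{t,l}=\Ex[u^{1,l}_{t+l}\xi_t\,|\,d]$. This is a block
of the response, so it inherits any class restriction. On $\{\chi^1_{t,k}=1\}$, the
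input $u^2_{t+k}$ is independent of $\xi_t$ given $d$. Hence
$\Ex[y^k_{t+k}\xi_t\,|\,d]=r_k(v_{t,\cdot})$ on that event, and
\[
\Ex\|y^k_{t+k}\|^2\geq\Ex\big[\chi^1_{t,k}\|r_k(v_{t,\cdot})\|^2\big].
\]
Summing over $k$ and averaging over $t$ gives the lower bound.

Conversely, take a plan $v$ that depends on finitely many delays, and shift it as in
the preceding proof. Apply
\[
u^{1,l}_{t+l}=v_{t,l}\,\xi_t,\qquad
u^{2,k}_{t+k}=-(1-\chi^1_{t,k})\,r_k(v_{t,\cdot})\,\xi_t .
\]
This policy is admissible and lies in the class of the plan. It gives
$y^k_{t+k}=\chi^1_{t,k}r_k(v_{t,\cdot})\xi_t$, so its cost is $C(v)+O(\lambda)$. Such
plans approach the infimum in each class. \qed

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:levels}:}
All delays are at least one, so $\chi^1_k=\prod_{l=1}^k\ind\{d^1_l>l\}$. Let $j_0$ be
the level at time $0$. With probability $(1-\eta)^D$, independently of the past, the
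level is not redrawn in the next $D$ steps. Therefore
\[
\Ex[\chi^1_k\,|\,\F_0,j_0]\geq(1-\eta)^DT_k(j_0).
\]
Taking $k=D-1$ gives the bound on $\Prob(e^1_0=D)$. The same inequality gives
$C(v)\geq(1-\eta)^D\,\Ex q_{j_0}(v_0)$, which implies the bound on $V_M$.

For the last claim, first set $\eta=0$, so that the level is drawn only once. Given
level $j$, the effective delay is stationary and ergodic, with
$\Prob(e^1_t>k)=T_k(j)$. These laws are distinct. Hence there is an estimate
$\hat\jmath$ of the level, based on $e^1_{-\ell:0}$, whose error probability tends to
zero as $\ell\to\infty$.

Fix a minimizer of each $q_j$, and let $v_0$ be the one for $\hat\jmath$. This plan
takes values in a fixed finite set, so its cost tends to $\sum_jm_j\min q_j$ as
$\ell\to\infty$. For fixed $\ell$, its cost depends only on the law of finitely many
delays, which is continuous in $\eta$ at zero. Letting $\eta\to0$ and then
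$\ell\to\infty$ proves the claim. \qed

\end{document}
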